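# RIFU: Relaxation-Based Informed Federated Unlearning for Provable Client Unlearning in an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Unlearning (FU) removes the contribution of a set of clients from a federated model. For unmodified FedAvg, the guarantee of SIFU (Fraboni et al., 2024) rests on a computable bound $\Psi$ on the distance between the trained and the retrained model. SIFU and its successors reduce this distance by rolling training back. With convex losses, halving it in this way can cost half of the $N$ training rounds. We show that $R$ communication rounds reduce it to $\Psi e^{3-R^2/(10N)}$. The rate does not depend on the number of local steps, the smoothness of the losses, or the dimension. It only requires each client's update to be a Lipschitz function of the model it receives. The resulting method, RIFU, certifies adaptive sequences of requests. It can be run on small random cohorts of clients, and its sequential local work stays within a constant factor of that of retraining. We prove that its number of rounds is optimal for every number of local steps.

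## 1 Introduction

Data protection laws such as the GDPR allow individuals to have their data erased, which raises the question of what to do with models trained on these data. Machine Unlearning (MU) seeks a model that cannot be told apart from a retrained one, at a lower cost than retraining.

In Federated Learning (FL), this cost is commonly counted in communication rounds. FedAvg (McMahan et al., 2017) performs $K$ local steps between aggregations precisely because synchronization is expensive.

Fraboni et al. (2024) gave a certified FU method, SIFU, for FedAvg with smooth losses. They bound the effect of a client on the model by a quantity $\Psi$ computed during training. Gaussian noise hides an effect up to a threshold $\Psi^*$, and when $\Gamma=\Psi/\Psi^*$ exceeds one, the server returns to an earlier checkpoint. For convex losses and a client of constant influence, this discards a fraction $1-1/\Gamma$ of training. Later analyses of rewinding have the same linear trade-off (Mu and Klabjan, 2025a,b).

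We introduce **Relaxation-Based Informed Federated Unlearning (RIFU)**, which needs only $O(\sqrt{N\ln(6\Gamma)})$ rounds. The idea is that averaging destroys whatever the clients disagree on, so their total disagreement about the effect of a deletion is at most $\Psi^2$. Clients can therefore simulate long stretches of retraining on their own, and reconcile them a few times. No gradient structure is used. The result thus covers any $K$, the three regularity regimes of SIFU, and proximal updates on non-smooth losses.

Section 2 sets up the problem and reviews earlier work. Section 3 sharpens the sensitivity bound (Theorem 1), gives the main result (Theorem 2), and reduces the number of clients involved (Theorem 3). Section 4 certifies sequential requests (Theorem 4), and Section 5 gives lower bounds (Theorem 5).

## 2 Background and Related Work

### 2.1 Machine Unlearning

**MU through noise perturbation.** One approximates the retrained model and hides the error with noise. We use the following criterion.

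**Definition 1.** Fix $\sigma>0$. Let $\phi$ be the model that training returns without the removed data, and let $X'\sim\mathcal N(\phi,\sigma^2I)$. A random model $X$ achieves $(\epsilon,\delta)$-unlearning if, for every measurable $\mathcal S$,
$$\mathbb P(X\in\mathcal S)\le e^\epsilon\,\mathbb P(X'\in\mathcal S)+\delta\quad\text{and}\quad\mathbb P(X'\in\mathcal S)\le e^\epsilon\,\mathbb P(X\in\mathcal S)+\delta .$$

This is the reference of Mu and Klabjan (2025a). SIFU instead compares with a run perturbed at an index computed from the departing client's updates. Here $N$ and $\sigma$ are fixed in advance, so the reference is a function of the remaining data alone.

**MU through optimization.** Under strong convexity, one can descend to the new minimizer (Neel et al., 2021), possibly with variance reduction (Van Waerebeke et al., 2026). Other methods correct the model or the stored trajectory with curvature information (Guo et al., 2020; Wu et al., 2020; Qiao et al., 2025). Noisy fine-tuning needs no regularity, but is certified against a different reference (Koloskova et al., 2025).

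### 2.2 Federated Optimization and FedAvg

Client $i\in I$ holds a dataset $D_i$. On receiving $\theta\in\mathbb R^d$ in round $n$, it returns $\mathcal A_{i,n}(\theta)$. We call one evaluation of this map a *local run*. For FedAvg, it consists of $K$ gradient steps of size $\eta$. Mini-batch seeds are recorded and treated as fixed. Training computes
$$\theta^{n+1}=\sum_{i\in I}\frac{|D_i|}{|D_I|}\,\mathcal A_{i,n}(\theta^n),\qquad 0\le n<N .$$

**Assumption 1.** Every $\mathcal A_{i,n}$ is $\kappa$-Lipschitz, for a known $\kappa>0$.

Under the hypotheses of Fraboni et al., this holds with $\kappa=B^K$, where their constant $B$ is below, equal to, or above one for strongly convex, convex, or non-convex smooth losses (Hardt et al., 2016). It also holds with $\kappa=1$ for exact proximal updates (FedProx; Li et al., 2020) on arbitrary closed convex losses.

Suppose a set $F$ of clients leaves and $M\ge1$ clients remain, with weights $p_i=|D_i|/|D_{I\setminus F}|$. Retraining gives $\phi^0=\theta^0$ and $\phi^{n+1}=\sum_{i\notin F}p_i\mathcal A_{i,n}(\phi^n)$. Define
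$$\Delta^n=\sum_{i\notin F}p_i\mathcal A_{i,n}(\theta^n)-\theta^{n+1},\qquad\Psi(n,F)=\sum_{s<n}\kappa^{n-1-s}\|\Delta^s\| .$$
Theorem 1 of Fraboni et al. bounds the *model sensitivity* $\alpha(n,F)=\|\phi^n-\theta^n\|$ by $\Psi(n,F)$, for a single departing client.

### 2.3 Federated Unlearning

Exact methods design training so that the stored run can usually be kept (Ullah et al., 2021; Tao et al., 2024). We leave training unchanged, as SIFU does. Like FedEraser (Liu et al., 2021), we assume that the server has kept the global models and the client updates.

Our algorithm borrows from numerical analysis. Iterating on whole trajectories is waveform relaxation (Lelarasmee et al., 1982; Gander and Halpern, 2007), and related time-parallel solvers have been applied to gradient descent (Araújo et al., 2026). Our reflection step is Peaceman–Rachford splitting (Lions and Mercier, 1979). It has been used for coupled dissipative systems (Bartel et al., 2023) and for static federated optimization (Pathak and Wainwright, 2020), and it has a square-root rate for strongly monotone cocoercive operators (Giselsson, 2017). Our observation is that the FedAvg aggregation itself supplies the cocoercivity, whatever the local solver. For powers of one symmetric matrix, the rate $e^{-cR^2/N}$ is the classical Chebyshev rate (Sachdeva and Vishnoi, 2014).

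## 3 Unlearning a Single Request

### 3.1 Sharpening the Sensitivity Bound

We measure models relative to the stored trajectory. Let
$$S_{i,n}(y)=\kappa^{-n-1}\big[\mathcal A_{i,n}(\theta^n+\kappa^ny)-\mathcal A_{i,n}(\theta^n)\big],\qquad r_n=\kappa^{-n-1}\Delta^n .$$
Each $S_{i,n}$ is nonexpansive, vanishes at $0$, and costs one local run.

Cut an interval of training rounds into *windows* $[n_0,n_1),\dots,[n_{L-1},n_L)$ of length at most $W$. Each window has a *cohort*, which is a finite set of *seats* $j$ with weights $\pi_j\ge0$ summing to one. Every seat is held by a remaining client, whose maps we denote by $S_{j,n}$. The *full cohort* has one seat of weight $p_i$ for each remaining client. Given $y_{n_0}$, the *cohort recursion* is
$$y_{n+1}=Y_n+r_n,\qquad Y_n=\sum_j\pi_jS_{j,n}(y_n),\tag{1}$$
where $j$ runs over the cohort of the window containing $n$. With full cohorts, $n_0=0$ and $y_0=0$, induction gives $\phi^n=\theta^n+\kappa^ny_n$. Finally, put
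$$V_n=\sum_j\pi_j\|S_{j,n}(y_n)-Y_n\|^2,\qquad\rho=\|y_{n_0}\|+\sum_{n=n_0}^{n_L-1}\|r_n\| .$$

**Theorem 1.** *Under Assumption 1, for any cohorts and $n_0\le n\le n_L$,*
$$\|y_n\|^2+\sum_{s=n_0}^{n-1}V_s\le\rho^2 .$$
*In particular, along the retraining trajectory, $\alpha(N,F)^2+\kappa^{2N}\sum_{s<N}V_s\le\Psi(N,F)^2$.*

*Proof.* See Appendix A. ∎

Dropping the sum recovers the bound of Fraboni et al. The next two results both depend on this extra term.

### 3.2 Reducing the Sensitivity by Relaxation

Evaluating (1) directly takes one aggregation per step. In Algorithm 1, each seat crosses its whole window alone, pulled weakly towards *anchors* $a_{j,n}$. One aggregation then updates all anchors at once.

> **Algorithm 1: Relax**
>
> **Input:** windows, cohorts, $y_{n_0}$, integers $W\ge2$ and $R\ge2L+2W$.
>
> 1. Set $\gamma=1/W$, $s_0=y_{n_0}$, $s_1=\dots=s_L=0$, and all $a_{j,n}=0$.
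> 2. Repeat for $R$ communication rounds:
>    - *Clients.* In parallel, every seat $j$ of every window $l$ sets $x_{j,n_l}=s_l$ and computes, for $n_l\le n<n_{l+1}$,
>    $$x_{j,n+1}=\frac{S_{j,n}(x_{j,n})+r_n+\gamma a_{j,n}}{1+\gamma},\qquad o_{j,n}=2x_{j,n+1}-a_{j,n}.$$
>    - *Server.* For every window $l$, with sums over its cohort, set
>    $$a_{j,n}\leftarrow2\sum_{j'}\pi_{j'}o_{j',n}-o_{j,n},\qquad s_{l+1}\leftarrow\sum_j\pi_jx_{j,n_{l+1}}.$$
> 3. Return the average $\hat y$ of the values of $s_L$ from the last $2W$ rounds.

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*
$$\|\hat y-y_{n_L}\|\le\rho\,\exp\Big(-\frac{R-2L-2W}{W}\Big).\tag{2}$$
*Consequently, for every $R\le N$, the server can compute in at most $R$ rounds a model $\hat\theta$ with*
$$\|\hat\theta-\phi^N\|\le\min\big\{1,\;e^{\,3-R^2/(10N)}\big\}\,\Psi(N,F),\tag{3}$$
*while each seat performs at most $5N$ local runs.*

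*Proof.* See Appendix B. ∎

Subgradient steps do not satisfy Assumption 1. The method still applies to them, up to an additive term of the order of the known instability of subgradient descent (Bassily et al., 2020).

**Proposition 1.** *Let each local run consist of $K$ subgradient steps of size $\eta$ on convex $G$-Lipschitz losses, with a fixed choice of subgradients. Define $S$, $r$ and $\Psi$ with $\kappa=1$. Let $N\ge2$, $W=\lceil\sqrt N\rceil$, $L=\lceil N/W\rceil$ and $\Lambda\in\mathbb N$. Algorithm 1 on $[0,N)$, with full cohorts, $y_0=0$ and $R=(\Lambda+4)W$, gives*
$$\|\theta^N+\hat y-\phi^N\|\le e^{-\Lambda}\Psi(N,F)+25\,\eta G\sqrt{NK}.$$

*Proof.* See Appendix B.4. ∎

### 3.3 Sampling the Cohorts

With full cohorts, each client holds a seat in every window, so the total work exceeds that of retraining. A *sampled cohort* instead has $b$ seats of weight $1/b$. The holders of all seats of all windows are drawn independently from $(p_i)$.

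The stored updates act as control variates, as in SVRG (Johnson and Zhang, 2013). Since the same clients serve for a whole window, the sampling errors are not martingale differences. We control them through leave-one-out stability, in the manner of Bousquet and Elisseeff (2002).

**Theorem 3.** *Under Assumption 1, let $y$ and $\bar y$ follow (1) from the same point, with sampled cohorts ($b\ge2$) and with full cohorts respectively. Then*
$$\mathbb E\|y_{n_L}-\bar y_{n_L}\|^2\le\frac{2W}{b-1}\,\rho^2 .$$
*If $\xi,\delta\in(0,1)$ and $b\ge2+6W\xi^{-2}\ln(e/\delta)$, then $\|y_{n_L}-\bar y_{n_L}\|\le\xi\rho$ with probability at least $1-\delta$.*

*Proof.* See Appendix C. ∎

## 4 Sequential FU with RIFU

Fix $\epsilon,\delta\in(0,1)$ and $\sigma>0$, and set $\Psi^*=\epsilon\sigma/\sqrt{2\ln(2.5/\delta)}$. This is the threshold of SIFU for the budget $(\epsilon,\delta/2)$. Algorithm 2 combines a rollback with the tools of Section 3. Its parameter $J$ trades rounds against total work.

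> **Algorithm 2: RIFU**
>
> At each request, let $F$ be the set of all clients removed so far, and let $\Gamma=\Psi(N,F)/\Psi^*$.
>
> 1. If $\Gamma\le1$, set $\hat y=0$ and go to step 6.
> 2. Take the largest $T\le N$ with $\kappa^{N-T}\Psi(T,F)\le\Psi^*/3$. Set $H=N-T$.
> 3. Choose $J\in\{1,\dots,H\}$ and set $\Lambda=\lceil\ln(6J\Gamma)\rceil$. Set $W=\lceil\sqrt{H/(J\Lambda)}\rceil$ if $H>49J\Lambda$, and $W=1$ otherwise. Cut $[T,N)$ into $L=\lceil H/W\rceil$ windows.
> 4. Set $b=2+\lceil54W\Gamma^2\ln(2e/\delta)\rceil$. Draw fresh sampled cohorts if $b<M$, and use full cohorts otherwise.
> 5. Start from $y_T=0$. If $W=1$, evaluate (1) directly. Otherwise, group the windows into $J$ consecutive stages whose sizes differ by at most one. On a stage of $L'$ windows, run Algorithm 1 for $2L'+(\Lambda+2)W$ rounds, starting from the output of the previous stage. Call the final result $\hat y$.
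> 6. Release $\theta^N+\kappa^N\hat y+\mathcal N(0,\sigma^2I)$.

**Theorem 4.** *Under Assumption 1, and conditionally on everything preceding it, each release of RIFU achieves $(\epsilon,\delta)$-unlearning of the whole set $F$. The requests may depend arbitrarily on the past. A request with $\Gamma>1$ uses:*

1. *at most $\min\{H,\,7\sqrt{HJ\Lambda}\}$ communication rounds;*
2. *at most $14H$ local runs in sequence, with seats working in parallel;*
3. *$O\big(\min\{MH\sqrt{H\Lambda/J},\;H^2\Gamma^2\ln(2/\delta)/J\}\big)$ local runs and transmitted vectors in total.*

*Proof.* See Appendix D. ∎

The reference uses the recorded seeds. For requests independent of the seeds, averaging over them gives the same guarantee against retraining with fresh seeds. For adaptive requests, these two references can differ (Gupta et al., 2021).

Table 1 compares RIFU with the better of the rollback rules of Fraboni et al. and of Mu and Klabjan. These keep $T$ rounds when $\Psi(T,F)\le\Psi^*$ and when $\kappa^{N-T}\Psi(T,F)\le\Psi^*$, respectively.

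**Table 1.** Rounds per request for constant $\|\Delta^n\|$, $\Gamma\ge2$ and large $N$.

| Regime | Rounds discarded by rollback | Rounds of RIFU ($J=1$) |
|---|---|---|
| Strongly convex, $1/2\le\kappa<1$ | $\Theta\big(\ln\Gamma/(1-\kappa)\big)$ | $O\big(\ln\Gamma/\sqrt{1-\kappa}\big)$ |
| Convex, $\kappa=1$ | at least $N/2$ | $O\big(\sqrt{N\ln\Gamma}\big)$ |
| Non-convex, $\kappa>1$ | $N-O(1)$ | $O\big(N\sqrt{\ln\kappa}\big)$ |

Replaying the last $H$ rounds costs $MH$ local runs. With $J=1$, RIFU is therefore also cheaper in total work and traffic once $M\gg H\Gamma^2\ln(2/\delta)$. For smaller federations, taking $J=\lceil H/s^2\rceil$ with $1\le s\le\sqrt H$ gives $O(H\sqrt\Lambda/s)$ rounds and $O(Hs^2\Gamma^2\ln(2/\delta))$ local runs.

## 5 Optimality

We consider arbitrary randomized protocols. A protocol knows the departing client's loss and everything computed during training, and accesses the remaining clients' losses through queries. In one round, every client may make $Q$ adaptive value and gradient queries to its own loss. All answers are then shared with everyone. Computation and message sizes are unrestricted.

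**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds. Let $N\ge C$, $\Psi\ge C\sigma$, $\epsilon\le1$, $\delta\le0.01$ and $K,Q\ge1$. Let $M\ge2$ be even and $d$ large enough. Consider instances with one departing client, $M$ remaining clients, $\kappa=1$ and $\Psi(N,F)=\Psi$.*

*(a) Suppose a protocol achieves $(\epsilon,\delta)$-unlearning for FedAvg with $K$ full-batch steps of size $1$, on all such instances with convex $1$-smooth losses. Then it needs at least $c\min\{N,\sqrt{N\ln(\Psi/\sigma)}\}$ rounds.*

*(b) Suppose a protocol achieves $(\epsilon,\delta)$-unlearning on all such instances satisfying Assumption 1, accessing the maps by parallel batches of at most $Q$ local runs. Then it needs more than $N/2$ successive batches, even if communication is free.*

*Proof.* See Appendix E. ∎

For a fixed budget $(\epsilon,\delta)$, $\Gamma$ is proportional to $\Psi/\sigma$. With $J=1$, items 1 and 2 of Theorem 4 are thus simultaneously optimal in the worst case, up to constants. Part (b) also shows that the saving in rounds cannot come from parallelizing the computation: under Assumption 1, its depth stays linear in $N$.

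## 6 Conclusions

We replaced the linear trade-off between rollback and sensitivity by the optimal rate $e^{-\Theta(R^2/N)}$. This holds under weaker assumptions than those of SIFU, and without any change to training.

The result has limits. A round of RIFU carries more local work than a FedAvg round, and the server stores vectors where SIFU stores their norms. For non-convex losses, $\Gamma$ can be exponential in $N$. RIFU then saves rounds only when $\ln\kappa$ is small, and does more total work than retraining. The certificate concerns each released model, and does not cover the server's records or the protocol's messages. We do not claim that the total work is optimal, and we report no experiments.

## A Sensitivity and Disagreement, Proof of Theorem 1

The maps $S_{j,n}$ are nonexpansive and vanish at $0$, so
$$\|Y_n\|^2+V_n=\sum_j\pi_j\|S_{j,n}(y_n)\|^2\le\|y_n\|^2 .\tag{4}$$
Let $P_n=(\|y_n\|^2+\sum_{n_0\le s<n}V_s)^{1/2}$. The triangle inequality in $\mathbb R^{d+1}$, followed by (4), gives
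$$P_{n+1}\le\Big(\|Y_n\|^2+\sum_{n_0\le s\le n}V_s\Big)^{1/2}+\|r_n\|\le P_n+\|r_n\| .$$
Hence $P_n\le\rho$. For the retraining trajectory, $\kappa^N\|y_N\|=\alpha(N,F)$ and $\kappa^N\rho=\Psi(N,F)$. ∎

## B Convergence of the Relaxation, Proof of Theorem 2

Shift the time index so that $n_0=0$. Set $w_n=(1-\gamma^2)^n$ and $q=\frac{1-\gamma}{1+\gamma}\le e^{-2\gamma}$.

### B.1 The fixed point

Let $c_{j,n}=Y_n-S_{j,n}(y_n)$, so that $\sum_j\pi_jc_{j,n}=0$ and $\sum_j\pi_j\|c_{j,n}\|^2=V_n$. Consider the state
$$s_l^*=y_{n_l},\qquad a_{j,n}^*=y_{n+1}+c_{j,n}/\gamma .$$
From this state, induction on $n$ shows that the clients compute $x_{j,n+1}=y_{n+1}$ and $o_{j,n}=y_{n+1}-c_{j,n}/\gamma$. The weighted mean of the $o_{j,n}$ is $y_{n+1}$, so the server reproduces $(s^*,a^*)$.

Below, a tilde denotes the difference from this fixed point, and a superscript $+$ denotes the value after the server step. Note that $\tilde s_0=0$ throughout.

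### B.2 Main observation

For vectors $z,a$, let $x=(z+\gamma a)/(1+\gamma)$ and $o=2x-a$. Then
$$(1-\gamma^2)\|x\|^2+\tfrac{\gamma(1+\gamma)}2\|o\|^2=\|z\|^2+\tfrac{\gamma(1-\gamma)}2\|a\|^2 .\tag{5}$$
To check this, write $a=x+t$, so that $o=x-t$ and $z=x-\gamma t$. Both sides then equal
$$\big(1+\tfrac\gamma2-\tfrac{\gamma^2}2\big)\|x\|^2-\gamma(1+\gamma)\langle x,t\rangle+\tfrac{\gamma(1+\gamma)}2\|t\|^2 .$$

Apply (5) to $a=\tilde a_{j,n}$ and $z=S_{j,n}(x_{j,n})-S_{j,n}(y_n)$. Since $\|z\|\le\|\tilde x_{j,n}\|$, multiplying by $w_n$ gives
$$w_{n+1}\|\tilde x_{j,n+1}\|^2+\tfrac{\gamma(1+\gamma)}2w_n\|\tilde o_{j,n}\|^2\le w_n\|\tilde x_{j,n}\|^2+\tfrac{\gamma(1-\gamma)}2w_n\|\tilde a_{j,n}\|^2 .\tag{6}$$

The server reflects about the mean, so $\sum_j\pi_j\|\tilde a^+_{j,n}\|^2=\sum_j\pi_j\|\tilde o_{j,n}\|^2$. By convexity, $\|\tilde s^+_{l+1}\|^2\le\sum_j\pi_j\|\tilde x_{j,n_{l+1}}\|^2$. Define
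$$\mathcal B_l=\tfrac{\gamma(1-\gamma)}2\sum_{n=n_l}^{n_{l+1}-1}w_n\sum_j\pi_j\|\tilde a_{j,n}\|^2,\qquad\mathcal E=\sum_{l=0}^{L-1}q^l\big(w_{n_l}\|\tilde s_l\|^2+\mathcal B_l\big).$$
Summing (6) over window $l$ and averaging over its seats yields
$$w_{n_{l+1}}\|\tilde s_{l+1}^+\|^2+q^{-1}\mathcal B_l^+\le w_{n_l}\|\tilde s_l\|^2+\mathcal B_l .$$
Multiply by $q^{l+1}$ and sum over $l$. Bernoulli's inequality gives $(1-\gamma^2)^W\ge1-\gamma\ge q$, and hence $w_{n_L}\ge q^L$. We obtain
$$\mathcal E^++q^{2L}\|\tilde s_L^+\|^2\le q\,\mathcal E .\tag{7}$$

### B.3 Proof of (2) and (3)

Initially, $\|\tilde s_l\|=\|y_{n_l}\|$ for $l\ge1$, and $\sum_j\pi_j\|\tilde a_{j,n}\|^2=\|y_{n+1}\|^2+V_n/\gamma^2$. Theorem 1 and $\sum_nw_n\le\gamma^{-2}$ give
$$\mathcal E_0\le\frac q{1-q}\rho^2+\frac\gamma2\cdot\frac{2\rho^2}{\gamma^2}\le\frac{3W}2\rho^2 .$$
By (7), $\mathcal E_{R-2W}\le q^{R-2W}\mathcal E_0$. Summing (7) over the last $2W$ rounds and using convexity,
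$$\|\hat y-y_{n_L}\|^2\le\frac{q^{-2L}}{2W}\,\mathcal E_{R-2W}\le q^{R-2W-2L}\rho^2 .$$
This proves (2).

For (3), if $R^2\le30N$, take $\hat\theta=\theta^N$ and apply Theorem 1. Otherwise, use full cohorts on $[0,N)$ with $W=\lceil4N/R\rceil\in[4,5N/R]$ and $L=\lceil N/W\rceil\le R/4+1$. Then
$$\frac{R-2L-2W}W\ge\frac{R}{2W}-\frac2W-2\ge\frac{R^2}{10N}-3>0 .$$
So $\hat\theta=\theta^N+\kappa^N\hat y$ satisfies (3), and each seat performs at most $RW\le5N$ local runs. ∎

### B.4 Non-smooth losses, proof of Proposition 1

By monotonicity of subgradients, one step increases a squared distance by at most $4\eta^2G^2$. Thus $\|S_{j,n}(x)-S_{j,n}(x')\|^2\le\|x-x'\|^2+\varsigma^2$, with $\varsigma=2\eta G\sqrt K$.

Appendix A now gives $P_{n+1}\le(P_n^2+\varsigma^2)^{1/2}+\|r_n\|$. By induction, Theorem 1 holds with $\rho=\Psi(N,F)+\varsigma\sqrt N$.

The right side of (6) gains $w_n\varsigma^2$, so that of (7) gains at most $N\varsigma^2$. Since $1/(1-q)\le W$, we get $\mathcal E_{R-2W}\le q^{R-2W}\mathcal E_0+WN\varsigma^2$. The last $2W$ rounds add at most $2WN\varsigma^2$. Moreover $L\le W$ and $q^{-2W}=\big(\frac{W+1}{W-1}\big)^{2W}\le81$. Therefore
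$$\|\hat y-y_N\|^2\le e^{-2\Lambda}\rho^2+\tfrac32\cdot81\,N\varsigma^2 .$$
Taking square roots gives $\|\hat y-y_N\|\le e^{-\Lambda}\Psi(N,F)+12.1\,\varsigma\sqrt N$. ∎

## C Sampled Cohorts, Proof of Theorem 3

We may assume $\rho>0$. Write $\mathcal W_j$ for the window of seat $j$.

**Removing one seat.** Let $y^{(j)}$ follow (1) with seat $j$ removed, the other seats of its window having weight $1/(b-1)$. This trajectory is independent of the holder of seat $j$. For $n\in\mathcal W_j$, the reduced average at the point $y_n$ equals $Y_n-(S_{j,n}(y_n)-Y_n)/(b-1)$. All averaged maps are nonexpansive, so for every $n$,
$$\|y_n-y_n^{(j)}\|\le h_j:=\frac1{b-1}\sum_{s\in\mathcal W_j}\|S_{j,s}(y_s)-Y_s\| .$$
Theorem 1 holds for every realization of the cohorts. It gives $\sum_sV_s\le\rho^2$ and $\|S_{j,s}(y_s)-Y_s\|\le2\rho(b-1)/b$. By Cauchy–Schwarz, with the sum running over the seats of all windows, we surely have
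$$\sum_jh_j^2\le\frac{Wb}{(b-1)^2}\rho^2,\qquad h_j\le\frac{2W\rho}b .\tag{8}$$

**Second moment.** For $n\in\mathcal W_j$, let $\chi_{j,n}=S_{j,n}(\bar y_n)-\sum_ip_iS_{i,n}(\bar y_n)$. This vector is centered and depends only on the holder of seat $j$. Its second moment is the disagreement $V_n$ of the full recursion. So $g_j=\frac1b\sum_{n\in\mathcal W_j}\|\chi_{j,n}\|$ satisfies $\mathbb E\sum_jg_j^2\le W\rho^2/b$, by Cauchy–Schwarz and Theorem 1.

Let $\chi_n$ be the cohort average of the $\chi_{j,n}$, and let $z_n=y_n-\bar y_n$. Then $z_{n+1}-\chi_n$ is the cohort average of $S_{j,n}(y_n)-S_{j,n}(\bar y_n)$, so its norm is at most $\|z_n\|$. Expanding the square,
$$\|z_{n+1}\|^2\le\|z_n\|^2+2\langle z_{n+1},\chi_n\rangle .$$
By independence,
$$\mathbb E\langle z_{n+1},\chi_{j,n}\rangle=\mathbb E\langle y_{n+1}-y^{(j)}_{n+1},\chi_{j,n}\rangle\le\mathbb E\big[h_j\|\chi_{j,n}\|\big].$$
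Summing over $n$, and using Cauchy–Schwarz with (8),
$$\mathbb E\|z_{n_L}\|^2\le2\,\mathbb E\sum_jh_jg_j\le\frac{2W\rho^2}{b-1}.$$

**Tail bound.** We use Theorem 6.6 of Boucheron et al. (2013). It states that if $Z$ is a function of independent variables and $Z_j$ is any function of all but the $j$-th, then
$$\lambda\,\mathbb E[Ze^{\lambda Z}]-\mathbb E[e^{\lambda Z}]\ln\mathbb E[e^{\lambda Z}]\le\sum_j\mathbb E\big[e^{\lambda Z}\psi(-\lambda(Z-Z_j))\big],$$
where $\psi(t)=e^t-t-1$.

Take $Z=\|z_{n_L}\|$ and $Z_j=\|y^{(j)}_{n_L}-\bar y_{n_L}\|$, so that $|Z-Z_j|\le h_j$. Let $v=W\rho^2/(b-2)$, which dominates the first bound in (8). We have $\psi(t)\le t^2$ on $[-1,1]$. For $0<\lambda\le b/(2W\rho)$, the right side is therefore at most $\lambda^2v\,\mathbb Ee^{\lambda Z}$.

This says that $\lambda^{-1}\ln\mathbb Ee^{\lambda Z}$ has derivative at most $v$. Integrating gives $\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2v$ on that range. The value $\lambda=\sqrt{\ln(1/\delta)/v}$ is in the range because $b\ge4W\ln(1/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
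$$Z\le\sqrt{2v}+2\sqrt{v\ln(1/\delta)}\le\sqrt{6v\ln(e/\delta)}\le\xi\rho .\qquad∎$$

## D Unlearning Certification, Proof of Theorem 4

Condition on the past, including the current request. Only the fresh cohorts and the Gaussian noise remain random. Let $\hat\theta=\theta^N+\kappa^N\hat y$.

**Accuracy.** We show that $\|\hat\theta-\phi^N\|\le\Psi^*$ with probability at least $1-\delta/2$. For $\Gamma\le1$, this is Theorem 1. Otherwise, let $y$ and $\bar y$ start from $0$ at time $T$, with the chosen and the full cohorts respectively. Here $\kappa^N\rho\le\Gamma\Psi^*$. There are three errors, each at most $\Psi^*/3$.

- *Rollback.* The sequence $\kappa^{-n}(\phi^n-\theta^n)$ follows the same nonexpansive recursion as $\bar y$. At time $T$, its norm is at most $\kappa^{-T}\Psi(T,F)$. Hence $\|\theta^N+\kappa^N\bar y_N-\phi^N\|\le\kappa^{N-T}\Psi(T,F)\le\Psi^*/3$.
- *Sampling.* Theorem 3 with $\xi=1/(3\Gamma)$ gives $\kappa^N\|y_N-\bar y_N\|\le\Psi^*/3$ with probability at least $1-\delta/2$. With full cohorts, this error is zero.
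- *Relaxation.* This error is zero if $W=1$. Otherwise, suppose a stage starts at distance $E$ from $y$. The exact recursion from that point ends within $E$ of $y$, and its radius in the sense of Theorem 1 is at most $\rho+E$. By (2), the stage ends at distance $E'\le E+e^{-\Lambda}(\rho+E)$. As $Je^{-\Lambda}\le1/(6\Gamma)$, the distance after $J$ stages is at most
$$\big((1+e^{-\Lambda})^J-1\big)\rho\le2Je^{-\Lambda}\rho\le\kappa^{-N}\Psi^*/3 .$$

**Certification.** We use Theorem A.1 of Dwork and Roth (2014), with the boundary case obtained by continuity. For $\epsilon\in(0,1)$, two Gaussians with covariance $\sigma^2I$ satisfy both inequalities of Definition 1 with parameters $(\epsilon,\delta')$ whenever their means are within $\epsilon\sigma/\sqrt{2\ln(1.25/\delta')}$.

Apply this with $\delta'=\delta/2$, conditionally on the cohorts. On the accuracy event, both inequalities hold with additive term $\delta/2$. Off this event, they hold trivially with additive term $1$. Averaging over the cohorts gives $(\epsilon,\delta)$.

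**Cost.** If $W=1$, there are $H\le7\sqrt{HJ\Lambda}$ rounds and $H\min\{b,M\}$ local runs, and the claims follow from $J\le H$.

Otherwise, $\Lambda\ge2$ and $\sqrt{H/(J\Lambda)}\le W\le2\sqrt{H/(J\Lambda)}$, so that $J\le L\le\sqrt{HJ\Lambda}+1$. The number of rounds is
$$2L+J(\Lambda+2)W\le6\sqrt{HJ\Lambda}+2\le7\sqrt{HJ\Lambda}<H .$$
Each round has at most $W$ successive local runs, which gives item 2. Each stage lasts $O(\sqrt{H\Lambda/J})$ rounds, so there are $O(H\min\{b,M\}\sqrt{H\Lambda/J})$ local runs in total, each with $O(1)$ transmitted vectors. Substituting $b$ gives item 3. ∎

## E Lower Bounds, Proof of Theorem 5

Splitting a chain into odd and even links follows Arjevani and Shamir (2015). Hiding it with flat regions and a random rotation follows Woodworth and Srebro (2016).

All clients have equal weight, and $\theta^0=0$. Let $m=2N$, let $(u_j)_{|j|\le m}$ be a uniformly random orthonormal family in $\mathbb R^d$, and write $x_j=\langle u_j,x\rangle$. In each part we find an index set $\mathcal J$ such that $u_*=|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}u_j$ has two properties:

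- **(P1)** $\langle u_*,\phi^N\rangle\ge4\sigma$ for every family $(u_j)$.
- **(P2)** With probability at least $0.9$, the output $X$ of a protocol that is too short equals a function of its own coins and of $(u_j)_{j<\min\mathcal J}$.

These are contradictory. By (P1) and Definition 1, $\mathbb P(\langle u_*,X\rangle\le0)\le e\cdot10^{-4}+0.01<0.02$. But given the coins and $(u_j)_{j<\min\mathcal J}$, the law of $u_*$ is symmetric, so (P2) makes this probability at least $0.4$.

### E.1 The instance for part (a)

For $\nu\ge0$ and $\iota\in\{0,1\}$, let
$$h_\iota(x)=\frac18\sum_{\substack{-m\le j<m\\ j\equiv\iota\ (\mathrm{mod}\ 2)}}\big(|x_j-x_{j+1}|-\nu\big)_+^2 .$$
We call the $j$-th term *link* $j$. Each $h_\iota$ is convex and $1$-smooth, with $0\le h_\iota\le\|x\|^2/2$.

We modify $h_\iota$ so that distant queries reveal nothing. Let $A=4\Psi^2$. Define $\vartheta$ by $\vartheta(0)=0$ and $\vartheta'(t)=\min\{1,t_+/A\}$, and put
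$$\bar h_\iota(x)=h_\iota(x)+\vartheta\big(\|x\|^2-A-h_\iota(x)\big).$$
The function $(t,t')\mapsto t+\vartheta(t'-t)$ is convex and nondecreasing in both arguments, so $\bar h_\iota$ is convex. It equals $h_\iota$ for $\|x\|\le2\Psi$, and $\|x\|^2-3A/2$ for $\|x\|\ge4\Psi$.

Its gradient is $(1-\omega)\nabla h_\iota+2\omega x$, where $\omega\in[0,1]$ is the value of $\vartheta'$. On the ball of radius $4\Psi$, we have $\|2x-\nabla h_\iota\|\le6\sqrt A$, so $\omega$ is $6/\sqrt A$-Lipschitz there. Hence $\bar h_\iota$ is $38$-smooth.

Set
$$k=\min\big\{\lfloor N/640\rfloor,\ \lfloor\log_{26}(\Psi/(5\sigma))\rfloor-2\big\},\qquad D=\sqrt{kN}.$$
For $C$ large, $k\ge1$ and $D\ge250$. Let $w$ be the smallest even integer that is at least $D/200$, and let $r=\frac{\Psi}{N\sqrt w}\sum_{j=1-w}^0u_j$.

Half of the remaining clients have the loss $\bar h_1/40-\frac2K\langle r,\cdot\rangle$, and the other half have $\bar h_0/40$. The departing client has $\frac MK\langle r,\cdot\rangle$.

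The coordinates of $r$ agree across every odd link. From $0$, the three types of clients therefore return $2r$, $0$ and $-Mr$. Thus $\theta^n=0$ and $\Delta^n=r$ for all $n$, and $\Psi(N,F)=\Psi$. The training record and the departing client's loss depend on $r$ only.

### E.2 Property (P1)

By nonexpansiveness, all local iterates of retraining have norm at most $2\Psi$, where $\bar h_\iota=h_\iota$.

Suppose first that $\nu=0$. A local step multiplies the difference across each of the client's links by $79/80$ and preserves the sum. Hence $\phi^{n+1}=\mathsf P\phi^n+r$. Here $\mathsf P$ is the transition matrix of the walk that moves left and right with probability
$$\zeta=\tfrac14\big(1-(79/80)^K\big)\in[1/320,\,1/4]$$
each, and otherwise stays. Started in the support of $r$, this walk cannot reach $\pm m$ in $N$ steps.

Let $Z$ be a sum of steps of the walk, with variance $v\ge1$. Then $\mathbb EZ^4\le v+3v^2\le4v^2$. The Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\sqrt v/2)\ge9/64$, and Chebyshev's inequality gives $\mathbb P(|Z|>4\sqrt v)\le4/64$. By symmetry,
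$$\mathbb P\big(\sqrt v/2\le Z\le4\sqrt v\big)\ge5/128>1/26 .$$

For $N/2\le n<N$, split $n$ steps into $k$ blocks of length at least $N/(4k)$. Each block has variance at least $N/(640k)\ge1$, and the variances sum to at most $N/2$. With probability at least $26^{-k}$, the total displacement thus lies in $[D/51,3D]$.

Since $w-1<D/200+1$, the walk then ends in $\mathcal J=\mathbb Z\cap(D/100,3D]$. There are at least $N/3$ such $n$, and all terms of $\phi^N=\sum_{n<N}\mathsf P^nr$ have nonnegative coordinates. So
$$\langle u_*,\phi^N\rangle\ge\frac\Psi3\sqrt{\frac w{3D}}\;26^{-k}\ge\Psi\,26^{-k-2}\ge5\sigma .$$

Taking $\nu>0$ changes each gradient by at most $\nu\sqrt{2m+1}$, and hence changes $\phi^N$ by at most $NK\nu\sqrt{2m+1}$. Fix $\nu>0$, independently of $d$, so that this is at most $\sigma$. Then (P1) holds.

### E.3 Property (P2)

Let the protocol use $R\le D/100$ rounds. Consider a truncated execution, in which the queries of round $t=1,\dots,R$ are answered after deleting all links $j\ge t$. Everything known before round $t$ is then a function of the coins and of $u_{\le t-1}$. During round $t$:

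- The clients owning link $t-1$ make queries that depend on $u_{\le t}$. Their deleted links involve only $u_{\ge t+1}$.
- The other clients make queries that depend on $u_{\le t-1}$. Their deleted links involve only $u_{\ge t}$.

Take a query $x$ and a vector $u_j$ from a deleted link of the querying client. Conditionally on the coins and the vectors that determine $x$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-2m$. By Markov's inequality,
$$\mathbb P\big(\|x\|\le4\Psi\ \text{ and }\ |x_j|>\nu/2\big)\le\frac{64\Psi^2}{\nu^2(d-2m)} .$$
There are at most $NMQm$ such pairs. For $d$ large, none of these events occurs with probability at least $0.9$.

In that case, the deleted links vanish together with their gradients at every query of norm at most $4\Psi$. The answers to larger queries do not depend on the links at all. The true and truncated executions then coincide, and the output is a function of the coins and of $u_{\le R}$. This is (P2). Hence $R>D/100$, which proves (a).

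### E.4 Part (b)

Let $\Pi$ be the projection onto the ball of radius $\Psi$. Let $\tau_\nu(t)=\operatorname{sign}(t)(|t|-\nu)_+$ and $r=\Psi N^{-3/2}\sum_{j=1-N}^0u_j$. Give every remaining client the nonexpansive map
$$\mathcal A(x)=r+\sum_{-m\le j<m}\tau_\nu(\langle u_j,\Pi x\rangle)\,u_{j+1},$$
and give the departing client $x\mapsto x-Mr$. Again $\theta^n=0$ and $\Psi(N,F)=\Psi$, and $\Pi$ is inactive during retraining.

For $\nu=0$, we have $\phi_j^N=(N-j)\Psi N^{-3/2}$ for $1\le j\le N$. With $\mathcal J=\mathbb Z\cap(N/2,3N/4]$, this gives $\langle u_*,\phi^N\rangle\ge\Psi/9\ge5\sigma$ for $C$ large. As in E.2, (P1) holds for a small $\nu>0$ independent of $d$.

Now answer the $t$-th batch after deleting the terms $j\ge t$. Its queries depend only on the coins and on $u_{\le t-1}$. The union bound of E.3, applied to $\Pi x$, shows that all deleted terms vanish with probability at least $0.9$ for $d$ large. A protocol with at most $N/2$ batches therefore satisfies (P2), which proves (b). ∎
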